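\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\dxb}{\dot{\mathbf{x}}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\pib}{\boldsymbol{\pi}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\WSM}{\mathsf{WSM}}
\newcommand{\SSM}{\mathsf{SSM}}

\title{The Exact Rate of Strong Spatial Mixing for Colorings on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong spatial mixing (SSM) asks that the influence of distant vertices decays even when other vertices are fixed arbitrarily. We determine its exact exponential rate for $q$-colorings of the $(d+1)$-regular tree throughout the uniqueness region $q\geq d+2$. Disagreements at distance $\ell$ change the marginal at a vertex by at most $10\,(d/(q-1))^{\ell-2}$ in total variation, and the base $d/(q-1)$ cannot be lowered. Thus strong and weak spatial mixing have the same rate. We also obtain the exact rate for the antiferromagnetic Potts model with edge weight $w\geq 1-q/(d+2)$. On graphs of maximum degree $d+1$ and sufficiently large constant girth, the same bases are attained up to any fixed $\varepsilon>0$. The proof constructs a Riemannian metric in which every step of belief propagation contracts at least as strongly as it does at the uniform distribution.
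\end{abstract}

\section{Introduction}

Take a tree of height $\ell$ with branching factor $d$, give all its leaves the same color, and complete this to a random proper $q$-coloring. For $q\geq d+2$, the resulting bias at the root has order $(d/(q-1))^{\ell}$. Each edge transmits a $1/(q-1)$ fraction of a small bias, and each vertex collects $d$ such contributions.

Can an adversary make the influence of the leaves decay more slowly by also fixing the colors of some internal vertices? A fixed vertex cuts some of the paths from the leaves to the root. It also takes a color away from its neighbors, and this can strengthen the correlations along the remaining paths. We show that the adversary gains at most a constant factor.

Decay of the influence of the leaves is called \emph{weak spatial mixing} ($\WSM$). Decay in the presence of arbitrary fixed vertices is called \emph{strong spatial mixing} ($\SSM$). The strong form is the one used by counting algorithms such as that of Weitz~\cite{Weitz}, where the rate of decay governs the exponent in the running time. For colorings, correlation decay on trees also leads to rapid mixing of the Glauber dynamics on graphs of large girth~\cite{CLMM}.

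On the $(d+1)$-regular tree $\mathbb{T}_d$, Jonasson~\cite{Jonasson} established $\WSM$ for $q\geq d+2$. With fewer colors the leaves can force the color of the root. Ge and \v{S}tefankovi\v{c}~\cite{GS} proved $\SSM$ for $q$ above roughly $1.763d$, and Gamarnik, Katz and Misra~\cite{GKM} reached the same constant on triangle-free graphs. Efthymiou, Galanis, Hayes, \v{S}tefankovi\v{c} and Vigoda~\cite{EGHSV} proved $\SSM$ on trees, with some exponential rate, for $q\geq 1.59d+O(1)$. Chen, Liu, Mani and Moitra~\cite{CLMM} lowered the requirement to $q\geq d+4$. According to \cite[Section~1.2]{DSV}, D'Ambrosio has recently announced $\SSM$ on trees for $q\geq d+2$. We have not seen that work, and we claim no priority for the threshold itself.

Our subject is the rate. For $\WSM$, Gu, Wu and Yang~\cite{GWY} identified the exact rate in the antiferromagnetic Potts model, assuming uniqueness. There the marginals converge to the uniform distribution, so the rate can be read off near that point. With fixed vertices the marginals can stay far from uniform at every level of the tree, and a sharp estimate is needed everywhere. To our knowledge the optimal rate of $\SSM$ for colorings was not known for $d\geq 2$. We determine it whenever $\SSM$ holds.

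\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
For all $d\geq 1$ and $q\geq d+2$, the $q$-coloring model has strong spatial mixing on $\mathbb{T}_d$ with decay rate $10\,\big(\frac{d}{q-1}\big)^{\ell-2}$. This is optimal up to a factor independent of $\ell$, even for weak spatial mixing.
\end{theorem}

The proof gives three further results. For list colorings of trees in which each list is longer than the degree of its vertex, it gives one explicit decay factor per vertex, with no bound on the degrees (Theorem~\ref{thm:lists}). On graphs of maximum degree $d+1\leq q-1$ and sufficiently large constant girth, it gives the base $d/(q-1)+\varepsilon$ (Theorem~\ref{thm:girth}). It also covers the antiferromagnetic Potts model with edge weight $w\geq 1-q/(d+2)$, where the exact base is $d(1-w)/(q-1+w)$.

For the Potts model, Bencs, Berrekkal and Regts~\cite{BBR} proved $\SSM$ when $w\geq 1-\frac{q}{d+1}(1-\frac{K}{d+1})$ and $d+1\geq\frac{e-1/2}{e-1}q$, for a constant $K$. Our range allows $K=1$ and needs no relation between $q$ and $d$. The uniqueness threshold is $w=1-q/(d+1)$ when this is positive~\cite{WXY}. We do not treat the window $1-q/(d+1)<w<1-q/(d+2)$, which contains no case of proper colorings.

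Section~\ref{sec:definitions} contains the definitions and formal statements. Section~\ref{sec:approach} states the contraction theorem behind them and reduces it to three lemmas, which are proved in Sections~\ref{sec:gradient}--\ref{sec:cubic}. The results on trees are deduced in Section~\ref{sec:trees}, and the result on graphs in Section~\ref{sec:girth}.

\section{Definitions}\label{sec:definitions}

Let $q\geq 2$ be an integer and let $w\in[0,1)$. Throughout, we write
\[\beta:=1-w.\]
Let $G=(V,E)$ be a finite graph in which each vertex $v$ has a list $Q_v\subseteq[q]$. Unless lists are mentioned, $Q_v=[q]$. The \emph{antiferromagnetic Potts model} is the distribution $\mu_G$ on assignments $\sigma\in\prod_vQ_v$ in which $\mu_G(\sigma)$ is proportional to $w^{m(\sigma)}$. Here $m(\sigma)$ counts the monochromatic edges, and $0^0=1$. The case $w=0$, $\beta=1$ is the \emph{$q$-coloring model}.

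A \emph{pinning} is an assignment $\eta:\Lambda\to[q]$ with $\Lambda\subseteq V$. It is \emph{extendible} if $\mu_G(\sigma_\Lambda=\eta)>0$. In that case $\pib_{v,\eta}$ denotes the law of $\sigma_v$ given $\sigma_\Lambda=\eta$. We write $\|\cdot\|_{\TV}=\frac12\|\cdot\|_1$.

\begin{definition}\label{def:SSM}
The model has $\SSM$ on $G$ with decay rate $\zeta(\cdot)$ if, for every vertex $v$ and all extendible pinnings $\eta,\eta'$ of a common set $\Lambda$ that differ on a nonempty set $\Delta\subseteq\Lambda$,
\[\|\pib_{v,\eta}-\pib_{v,\eta'}\|_{\TV}\leq\zeta\big(\dist(v,\Delta)\big).\]
It has $\WSM$ with decay rate $\zeta(\cdot)$ if this holds with $\dist(v,\Lambda)$ in place of $\dist(v,\Delta)$.
\end{definition}

A bound in total variation implies the same bound for the probability of each color, which is the form used in~\cite{EGHSV}. Theorem~\ref{thm:informal} is the case $w=0$ of the following.

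\begin{theorem}\label{thm:main}
Let $d\geq 1$ and $q\geq 2$ be integers and let $w\in[0,1)$ satisfy $q\geq(1-w)(d+2)$. Put
\[\lambda:=\frac{d(1-w)}{q-1+w}<1.\]
\begin{enumerate}
\item[(a)] The model has $\SSM$ with decay rate $\zeta(\ell)=10\lambda^{\ell-2}$ on every finite subtree of $\mathbb{T}_d$.
\item[(b)] There is $c=c(q,d,w)>0$ such that any decay rate for $\SSM$, or for $\WSM$, that is valid on all finite subtrees of $\mathbb{T}_d$ satisfies $\zeta(\ell)\geq c\lambda^{\ell}$ for all $\ell\geq 1$.
\end{enumerate}
\end{theorem}

Part (a) follows from a bound that takes the individual degrees into account.

\begin{theorem}\label{thm:lists}
Let $s\geq 1$ be real, and let $T$ be a finite tree with lists satisfying $|Q_v|\geq\beta(\deg v+s)$ for all $v$. Let $\rho$ be a vertex, and let $\eta,\eta'$ be extendible pinnings of a set $\Lambda$ that differ on $\Delta\neq\emptyset$. Then
\[\|\pib_{\rho,\eta}-\pib_{\rho,\eta'}\|_{\TV}\leq 10\,\max\prod_{i=1}^{\ell-2}\frac{\deg v_i-1}{\deg v_i-1+s},\]
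where the maximum is over all paths $\rho=v_0,v_1,\ldots,v_\ell$ that end in $\Delta$, and an empty product is $1$.
\end{theorem}

For example, for list colorings with $|Q_v|>\deg v$, each factor is $1-1/\deg v_i$.

\begin{theorem}\label{thm:girth}
Let $q,d,w,\lambda$ be as in Theorem~\ref{thm:main} and let $\varepsilon>0$. There are $g_0$ and $C$, depending only on $q,d,w,\varepsilon$, such that the model has $\SSM$ with decay rate $C(\lambda+\varepsilon)^{\ell}$ on every finite graph of maximum degree at most $d+1$ and girth at least $g_0$.
\end{theorem}

\section{Proof Approach}\label{sec:approach}

Fix a real $s\geq 1$. Consider a vertex with $k$ unpinned children, whose marginals in their own subtrees are $\xb_1,\ldots,\xb_k$. The list of the vertex and its pinned neighbors are recorded in a vector of color weights $\fb\in[0,1]^q$. Its marginal $\xb$ in its own subtree is given by the belief propagation (BP) equation
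\begin{equation}\label{eq:BP}
x_c=\frac{f_c\,\xi_c}{\sum_jf_j\,\xi_j},\qquad\text{where }\ \xi_c:=\prod_{i=1}^k(1-\beta x_{i,c}).
\end{equation}
We measure perturbations of a marginal in a norm that depends on the marginal.

\begin{definition}\label{def:norm}
Let $\Pc$ be the convex set of probability vectors $\xb$ on $[q]$ with $\beta x_c\leq 1/(s+1)$ for all $c$. A \emph{tangent vector} at $\xb\in\Pc$ is a vector $\dxb$ whose entries sum to zero and vanish outside the support of $\xb$. Define
\[N(\xb,\dxb):=\sum_c\frac{\dot x_c^2}{x_c\big(2-(s+2)\beta x_c\big)},\qquad W(\xb):=2+\frac1\beta\sum_c\log(1-\beta x_c),\]
and $\|\dxb\|_{\xb}^2:=N(\xb,\dxb)/W(\xb)$. Sums with $x_c$ in the denominator are always taken over the support of $\xb$.
\end{definition}

The function $-\log(1-p)/p$ increases from $1$ to $2\log2$ on $(0,1/2]$. Hence
\begin{equation}\label{eq:Wrange}
c_0:=\tfrac{49}{80}<2-2\log2\leq W(\xb)\leq 1\qquad\text{for }\xb\in\Pc.
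\end{equation}
Also $\frac12\leq 2-(s+2)\beta x_c\leq 2$. So the norm is comparable to the Fisher norm:
\begin{equation}\label{eq:fisher}
\frac12\sum_c\frac{\dot x_c^2}{x_c}\leq\|\dxb\|_{\xb}^2\leq\frac{10}{3}\sum_c\frac{\dot x_c^2}{x_c}.
\end{equation}
All our upper bounds come from the following contraction.

\begin{theorem}\label{thm:contraction}
Let $k\geq 1$, let $\fb\in[0,1]^q$ satisfy $\sum_cf_c\geq\beta(k+s+1)$, and let $\xb_1,\ldots,\xb_k\in\Pc$. Then the vector $\xb$ in \eqref{eq:BP} lies in $\Pc$. If $\dxb$ is the derivative of $\xb$ in the direction of tangent vectors $\dxb_1,\ldots,\dxb_k$, then
\[\|\dxb\|_{\xb}\leq\frac{k}{k+s}\,\max_{i\in[k]}\|\dxb_i\|_{\xb_i}.\]
\end{theorem}

For colorings with $q=k+s+1$, equality holds when the children are uniform and are perturbed in the same way. Every estimate in the proof must therefore be exact at that point, for every $k$.

The use of an $L^2$ norm for the BP Jacobian goes back to~\cite{EGHSV}. Chen, Liu, Mani and Moitra~\cite{CLMM} combined it with a potential function of Fisher type and with scalar weights on the vertices, and our norm has the same general shape. The new ingredients are the particular functions $N$ and $W$, and estimates for them that lose nothing in the rate.

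\subsection{The three main lemmas}

Until the end of Section~\ref{sec:cubic} we work in the setting of Theorem~\ref{thm:contraction}. Put
\[L:=k+s+1,\qquad D:=2k+s,\qquad b:=\frac{2L}{D}.\]
Since $k,s\geq 1$, we have
\begin{equation}\label{eq:D}
L\geq 3,\qquad 2k<D\leq\min\{kL,\,2L-3\},\qquad b\leq 2.
\end{equation}
Rescale the color weights to have total mass $L$, and let $Z$ be the resulting normalizing constant:
\[\nu_c:=\frac{Lf_c}{\sum_jf_j},\qquad Z:=\sum_c\nu_c\xi_c,\qquad\text{so that }\ x_c=\frac{\nu_c\xi_c}{Z}.\]

\begin{observation}\label{obs:basic}
The hypothesis on $\fb$ gives $\beta\nu_c\leq 1$. Hence $Z\geq\sum_c\nu_c(1-\sum_i\beta x_{i,c})\geq L-k=s+1$, and
\[\beta x_c\leq\xi_c/Z\leq 1/(s+1).\]
In particular $\xb\in\Pc$. This argument also applies when $k=0$.
\end{observation}

The values of $\xi_c$, $Z$ and $W$ in the equality case are
\[\xi_*:=\Big(1-\frac1L\Big)^k,\qquad Z_*:=L\xi_*,\qquad W_*:=2+L\log\Big(1-\frac1L\Big)\in[c_0,1].\]
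The contribution of each color will be controlled by a cubic polynomial.

\begin{definition}\label{def:cubic}
Let
\[\gamma:=\frac{(s+2)(1-\xi_*)}{D\xi_*},\qquad U:=\frac{2Z-(s+2)\xi_*}{D\xi_*}=1+b\Big(\frac{Z}{Z_*}-1\Big).\]
For $\theta>0$, define
\[H(z):=1-\gamma z-(1-\gamma)z^2,\qquad P_\theta(z):=\theta\big(2-\theta H(z)\big)(U-\gamma z).\]
\end{definition}

The first lemma bounds the derivative of BP in terms of the minimum of this cubic.

\begin{lemma}\label{lem:gradient}
Suppose that $\theta,\omega>0$ satisfy $P_\theta(z)\geq\omega$ for all $z\leq 1$. Then
\[\omega\,N(\xb,\dxb)\leq\frac{k}{(k+s)^2}\sum_{i=1}^kN(\xb_i,\dxb_i).\]
\end{lemma}

The cubic depends on the children only through $Z$, and a small $Z$ weakens the bound. The weight $W$ compensates for this. The second lemma shows that $Z$ can fall below $Z_*$ only if the parent has a larger weight than its children have on average. Put
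\[\kappa:=\frac{2kW_*}{D}\leq 1.\]

\begin{lemma}\label{lem:normalizer}
Let $\overline W:=\frac1k\sum_iW(\xb_i)$ and $\omega:=\overline W/W(\xb)$. Then
\begin{equation}\label{eq:Zbound}
b\log\frac{Z}{Z_*}\geq\begin{cases}\omega-1&\text{if }\omega\geq 1,\\-\kappa(1-\omega)&\text{if }\omega<1.\end{cases}
\end{equation}
\end{lemma}

The third lemma shows that the compensation is sufficient.

\begin{lemma}\label{lem:cubic}
If $\omega\geq 0.6$ and \eqref{eq:Zbound} holds, then there is $\theta>0$ with $P_\theta(z)\geq\omega$ for all $z\leq 1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Observation~\ref{obs:basic} gives $\xb\in\Pc$. By \eqref{eq:Wrange}, the ratio $\omega=\overline W/W(\xb)$ exceeds $0.6$. The three lemmas together give
\[\overline W\,\|\dxb\|_{\xb}^2=\omega N(\xb,\dxb)\leq\frac{k}{(k+s)^2}\sum_iW(\xb_i)\|\dxb_i\|_{\xb_i}^2\leq\frac{k^2}{(k+s)^2}\,\overline W\max_i\|\dxb_i\|_{\xb_i}^2.\qedhere\]
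\end{proof}

\section{Bound on the derivative: proof of Lemma~\ref{lem:gradient}}\label{sec:gradient}

Each $\xi_c$ lies in the interval $I:=[(\frac{s}{s+1})^k,1]$, and so does $\xi_*$. For $\xi\in I$, let
\[g(\xi):=-(s+2)\xi+2(s+1)\xi^{1-1/k}-s\,\xi^{1-2/k},\qquad z(\xi):=\frac{\xi-\xi_*}{1-\xi_*}\leq 1.\]
We first bound $g$ by a quadratic.

\begin{lemma}\label{lem:hermite}
For $\xi\in I$ we have $g(\xi)\leq g(\xi_*)H(z(\xi))$. Moreover $g(\xi_*)=D\xi_*/(k+s)^2$.
\end{lemma}
\begin{proof}
Substituting $\xi_*^{-1/k}=1+\frac1{k+s}$ gives the value of $g(\xi_*)$, and also $g'(\xi_*)=-(s+2)/(k+s)^2$. Clearly $g(1)=0$. Since $H(0)=1$, $H'(0)=-\gamma$ and $H(1)=0$, the quadratic $g(\xi_*)H(z(\xi))$ has the same value and derivative as $g$ at $\xi_*$, and the same value at $1$. By the remainder formula for Hermite interpolation,
\[g(\xi)-g(\xi_*)H(z(\xi))=\tfrac16g'''(\tilde\xi)(\xi-\xi_*)^2(\xi-1)\qquad\text{for some }\tilde\xi\in I.\]
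It remains to check that $g'''\geq 0$ on $I$. We have
\[g'''(\xi)=\frac2k\,\xi^{-2-1/k}\Big[(s+1)\big(1-k^{-2}\big)-s\,\xi^{-1/k}\big(1-4k^{-2}\big)\Big].\]
The bracket is at least $(1-k^{-2})(s+1-s\,\xi^{-1/k})$, which is nonnegative on $I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
Write $p_{i,c}:=\beta x_{i,c}$, $z_c:=z(\xi_c)$ and $N_i:=N(\xb_i,\dxb_i)$. The derivative of $\log\xi_c$ is
\[a_c:=-\sum_i\frac{\beta\dot x_{i,c}}{1-p_{i,c}},\]
and differentiating \eqref{eq:BP} gives $\dot x_c=x_c(a_c-\sum_jx_ja_j)$. As $\sum_c\dot x_c=0$, it follows that
\begin{equation}\label{eq:energy}
\sum_c\frac{\dot x_c^2}{x_c}=\sum_c\dot x_ca_c.
\end{equation}
Let $\psi(p):=p(2-(s+2)p)/(1-p)^2$. For any $\alpha>0$, and whenever $x_{i,c}>0$, the AM--GM inequality gives
\[\frac{2\beta|\dot x_c\,\dot x_{i,c}|}{1-p_{i,c}}\leq\alpha\beta\,\psi(p_{i,c})\,\dot x_c^2+\frac1\alpha\cdot\frac{\dot x_{i,c}^2}{x_{i,c}(2-(s+2)p_{i,c})}.\]
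The left side vanishes when $x_{i,c}=0$. Summing over $i$ and $c$ and using \eqref{eq:energy}, we obtain
\begin{equation}\label{eq:energy2}
\sum_c\frac{\dot x_c^2}{x_c}\Big(2-\alpha\beta x_c\sum_i\psi(p_{i,c})\Big)\leq\frac1\alpha\sum_iN_i.
\end{equation}

In the variable $y=-\log(1-p)\geq 0$ we have $\psi=-(s+2)+2(s+1)e^y-se^{2y}$. Its second derivative is $2e^y(s+1-2se^y)$, which is nonpositive because $s\geq 1$. Jensen's inequality therefore gives $\sum_i\psi(p_{i,c})\leq k\,g(\xi_c)/\xi_c$. Choose
\[\alpha:=\frac{\theta Z}{k\,g(\xi_*)}=\frac{(k+s)^2}{k}\cdot\frac{\theta Z}{D\xi_*}.\]
By Observation~\ref{obs:basic} and Lemma~\ref{lem:hermite}, we have $\alpha\beta x_c\sum_i\psi(p_{i,c})\leq\theta g(\xi_c)/g(\xi_*)\leq\theta H(z_c)$. Hence \eqref{eq:energy2} yields
\begin{equation}\label{eq:energy3}
\sum_c\frac{\dot x_c^2}{x_c}\big(2-\theta H(z_c)\big)\leq\frac1\alpha\sum_iN_i.
\end{equation}
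Observation~\ref{obs:basic} also gives
\[2-(s+2)\beta x_c\geq\frac{2Z-(s+2)\xi_c}{Z}=\frac{D\xi_*}{Z}(U-\gamma z_c)>0.\]
Using this, then $P_\theta(z_c)\geq\omega$, and then \eqref{eq:energy3}, we conclude that
\begin{align*}
\omega N(\xb,\dxb)&\leq\frac{Z}{D\xi_*}\sum_c\frac{\dot x_c^2}{x_c}\cdot\frac{\omega}{U-\gamma z_c}\\
&\leq\frac{\theta Z}{D\xi_*}\sum_c\frac{\dot x_c^2}{x_c}\big(2-\theta H(z_c)\big)\leq\frac{k}{(k+s)^2}\sum_iN_i.\qedhere
\end{align*}
\end{proof}

\section{Bound on the normalizing constant: proof of Lemma~\ref{lem:normalizer}}\label{sec:normalizer}

The usual lower bound on $Z$ comes from the AM--GM inequality, as in Dyer and Frieze~\cite{DF}. We keep the slack in that inequality and use it to control $W(\xb)$. Let $\varphi(t):=t-\log(1+t)\geq 0$.

\begin{lemma}\label{lem:phi}
For real $L\geq 3$ and $-1<t\leq L/2-1$,
\[\varphi\Big(-\frac{t}{L-1}\Big)\leq\frac{2c_0}{2L-3}\,\varphi(t).\]
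\end{lemma}
\begin{proof}
We have $\varphi(t)=t^2\int_0^1\frac{r\,dr}{1+rt}$, and the integral decreases in $t$. So the ratio $\varphi(-\frac{t}{L-1})/\varphi(t)$, extended continuously to $t=0$, increases in $t$. We may therefore take $t=L/2-1$. Jensen's inequality for the measure $2r\,dr$ gives
\[\varphi(t)\geq\frac{t^2}{2(1+2t/3)}=\frac{3t^2}{2(L+1)}.\]
Next, the function $\frac{u^2}{2(1-5u/7)}-\varphi(-u)$ is nonnegative on $[0,1/2]$. Indeed, it vanishes at $0$, its derivative has the sign of $7-15u$ for $u>0$, and its value at $1/2$ is $\frac{25}{36}-\log2>0$. Taking $u=t/(L-1)<1/2$ gives
\[\varphi\Big(-\frac{t}{L-1}\Big)\leq\frac{7t^2}{(L-1)(9L-4)}.\]
It now suffices to show that $\frac{14(L+1)}{3(L-1)(9L-4)}\leq\frac{49}{40(2L-3)}$. This rearranges to $29L^2-193L+324\geq 0$, which holds since the discriminant is $-335$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normalizer}]
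Let $h(p):=-\log(1-p)$, so that $W(\xb)=2-\frac1\beta\sum_ch(\beta x_c)$ and $W_*=2-Lh(1/L)$. Put
\[t_c:=\frac{L\xi_c}{Z}-1,\qquad S:=\frac1L\sum_c\nu_c\,\varphi(t_c)\geq 0,\qquad X_i:=\sum_c\nu_c\,h(\beta x_{i,c})-Lh(1/L).\]
Then $\sum_c\nu_ct_c=0$, and $-1<t_c\leq L/2-1$ by Observation~\ref{obs:basic}. Averaging the identity $\log Z=\log L+\log\xi_c-\log(1+t_c)$ with weights $\nu_c/L$ gives
\begin{equation}\label{eq:logZ}
\log\frac{Z}{Z_*}=S-\frac1L\sum_iX_i.
\end{equation}

We first bound $S$ in terms of the parent. Since $h$ is convex, $h(0)=0$ and $\beta\nu_c\leq 1$, we have $h(\beta x_c)\leq\beta\nu_c\,h(\xi_c/Z)$. Moreover $h(\xi_c/Z)-h(1/L)=\varphi(-\frac{t_c}{L-1})+\frac{t_c}{L-1}$. Lemma~\ref{lem:phi} and $D\leq 2L-3$ now give
\begin{equation}\label{eq:parent}
W_*-W(\xb)\leq\sum_c\nu_c\,\varphi\Big(-\frac{t_c}{L-1}\Big)\leq c_0bS.
\end{equation}

We next bound $X_i$ in terms of the $i$-th child. Let $m_i:=\sum_c\nu_c\beta x_{i,c}\leq 1$. From $h(p)\geq p$ we get
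\[W_*-W(\xb_i)-X_i=\sum_c\Big(\frac1\beta-\nu_c\Big)h(\beta x_{i,c})\geq 1-m_i\geq 0.\]
The tangent line to $h$ at $1/L$ gives $X_i\geq-\frac{L}{L-1}(1-m_i)$, that is, $1-m_i\geq-(1-\frac1L)X_i$. So $W_*-W(\xb_i)$ is at least both $X_i$ and $X_i/L$. Consequently
\begin{equation}\label{eq:children}
\frac1L\sum_iX_i\leq r\,(W_*-\overline W)\qquad\text{for every }r\in[k/L,\,k],
\end{equation}
because this holds at both endpoints. By \eqref{eq:D} and $\frac12<c_0<1$, the number $1/(c_0b)=D/(2c_0L)$ lies in $[k/L,k]$.

Suppose that $\omega\geq 1$. Combining \eqref{eq:logZ}, \eqref{eq:parent} and \eqref{eq:children} with $r=1/(c_0b)$ gives
\[b\log\frac{Z}{Z_*}\geq\frac{\overline W-W(\xb)}{c_0}=(\omega-1)\frac{W(\xb)}{c_0}\geq\omega-1.\]

Suppose that $\omega<1$, and let $W':=\min\{W(\xb),W_*\}$. From \eqref{eq:parent} and $S\geq 0$ we get $S\geq(W_*-W')/(c_0b)\geq\frac kL(W_*-W')$. Apply \eqref{eq:children} with $r=k/L$. Since $\overline W\geq\omega W'$, we obtain
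\[\log\frac{Z}{Z_*}\geq\frac kL(\overline W-W')\geq-\frac kL(1-\omega)W'\geq-\frac kL(1-\omega)W_*.\]
Multiplying by $b$ completes the proof.
\end{proof}

\section{Bound on the cubic: proof of Lemma~\ref{lem:cubic}}\label{sec:cubic}

We need numerical bounds on $\gamma$ and $\kappa$.

\begin{lemma}\label{lem:table}
For every real $s\geq 1$, the following upper bounds hold.
\[\begin{array}{c|cccc}
 &k=1&k=2&k=3&k\geq 4\\\hline
\gamma&1/2&7/15&3/7&8/21\\
\kappa&0.53&0.68&0.76&1
\end{array}\]
\end{lemma}
\begin{proof}
We have $\gamma=\frac{s+2}{2k+s}\big((1+\frac1{k+s})^k-1\big)$. This equals $\frac1{s+1}$ for $k=1$ and $\frac{1}{2(s+2)}+\frac{3}{2(s+4)}$ for $k=2$, which gives the first two entries. In general, we use $\binom kj\leq k(\frac{k-1}{2})^{j-1}$ and sum a geometric series to get
\[\gamma\leq\frac{2k(s+2)}{(2k+s)(k+2s+1)}.\]
For $k=3$ the right side is $3/(s+6)\leq 3/7$. For $k=4+i$ and $s=1+j$ with $i,j\geq 0$, it is at most $8/21$ because
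\[4(2k+s)(k+2s+1)-21k(s+2)=8i^2-ij+8j^2+29i+16j\geq 0.\]

For fixed $k$, regard $W_*$ and $D=L+k-1$ as functions of $L\geq k+2$. Then
\[\frac{dW_*}{dL}=\varphi\Big(\frac1{L-1}\Big)\leq\frac1{2(L-1)^2}\leq\frac1{4(L-1)}\leq\frac{W_*}{D}.\]
So $W_*/D$ is nonincreasing, and $\kappa$ is largest at $s=1$. There it equals $\frac{2k}{2k+1}\big(2-(k+2)\log\frac{k+2}{k+1}\big)$, which is $0.522\ldots$, $0.679\ldots$ and $0.757\ldots$ for $k=1,2,3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cubic}]
By Lemma~\ref{lem:table}, $0<\gamma\leq 1/2$.

\medskip\noindent\emph{Case 1: $\omega=1+\delta$ with $\delta\geq 0$.}
By \eqref{eq:Zbound} and $b\leq 2$,
\[U\geq 1+b(e^{\delta/b}-1)\geq 1+u,\qquad\text{where }u:=\delta+\delta^2/4.\]
Take $\theta=1$. The factor $2-H(z)=1+\gamma z+(1-\gamma)z^2$ is positive for all $z$, so
\[P_1(z)\geq\big(2-H(z)\big)(1+u-\gamma z)=1+u+u\gamma z+z^2\big[(1-\gamma)(1+u-\gamma z)-\gamma^2\big].\]
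For $0\leq z\leq 1$ the bracket is at least $(1-\gamma)^2-\gamma^2\geq 0$, and hence $P_1(z)\geq 1+u\geq\omega$. For $z<0$ the bracket is at least $\gamma^2(1+2u)$, since $1-\gamma\geq 2\gamma^2$. Minimizing the resulting quadratic in $\gamma z$ gives
\[P_1(z)\geq 1+u-\frac{u^2}{4(1+2u)}\geq 1+u-\frac{\delta^2}{4}=\omega.\]
The second inequality uses $u^2=\delta^2(1+\delta/4)^2\leq\delta^2(1+2u)$.

\medskip\noindent\emph{Case 2: $\omega=1-\delta$ with $0<\delta\leq 0.4$.}
The quantity $b(1-e^{-\kappa\delta/b})$ increases with $b$, so \eqref{eq:Zbound} and $b\leq 2$ give
\begin{equation}\label{eq:Ulower}
U\geq 2e^{-\kappa\delta/2}-1\geq 1-\kappa\delta>0.
\end{equation}
Take $\theta=2/(1+U)$. This choice removes the linear term of the cubic:
\[P_\theta(z)=\theta^2\big(U^2+z^2\,\Gamma(z)\big),\qquad\text{where }\Gamma(z):=(1-\gamma)(U-\gamma z)-\gamma^2.\]
The function $\Gamma$ is decreasing, and $\Gamma(-1)=(1-\gamma)U+\gamma(1-2\gamma)\geq 0$. Hence $z^2\Gamma(z)\geq\min\{0,\Gamma(1)\}$ for all $z\leq 1$. It is therefore enough to show that both
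\[P_\theta(0)=\Big(\frac{2U}{1+U}\Big)^2\qquad\text{and}\qquad P_\theta(1)=\frac{4(U-\gamma)}{1+U}\]
are at least $\omega$.

Let $a:=1-\sqrt\omega$. Then $\delta/2=a-a^2/2\leq\log(1+a)$, so \eqref{eq:Ulower} and $\kappa\leq 1$ give $1+U\geq 2/(1+a)$. Thus
\begin{equation}\label{eq:P0}
\frac{2U}{1+U}=2-\frac2{1+U}\geq 1-a=\sqrt\omega,
\end{equation}
which is the required bound on $P_\theta(0)$.

If $k\geq 4$, then $\gamma\leq\frac8{21}<\frac12\sqrt{0.6}\leq\frac{U}{1+U}$ by \eqref{eq:P0}. It follows that $U-\gamma\geq U^2/(1+U)$, and so $P_\theta(1)\geq P_\theta(0)\geq\omega$.

If $k\leq 3$, rewrite $P_\theta(1)\geq\omega$ as $(4-\omega)U-\omega\geq 4\gamma$. By \eqref{eq:Ulower},
\[(4-\omega)U-\omega\geq 2-\delta\big(\kappa(3+\delta)-2\big)\geq 2-0.4\max\{0,\,3.4\kappa-2\}.\]
By Lemma~\ref{lem:table}, the right side is at least $2$, $1.875$ and $1.766$ for $k=1,2,3$. The corresponding upper bounds on $4\gamma$ are $2$, $\frac{28}{15}<1.867$ and $\frac{12}7<1.715$.
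\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:lists}}\label{sec:trees}

Let $T$, $s$ and the lists be as in Theorem~\ref{thm:lists}, and let $\eta$ be an extendible pinning of a set $\Lambda$ with $\rho\notin\Lambda$. Let $T'$ be the component of $T-\Lambda$ that contains $\rho$, rooted at $\rho$. Conditioning on $\eta$ gives color $c$ at a vertex $v$ of $T'$ the weight
\[f_{v,c}:=\mathbf 1[c\in Q_v]\;w^{n(v,c)},\]
where $n(v,c)$ is the number of neighbors of $v$ pinned to $c$. Each pinned neighbor lowers $\sum_cf_{v,c}$ by at most $\beta$, so
\begin{equation}\label{eq:mass}
\sum_cf_{v,c}\geq\beta(\deg_{T'}v+s).
\end{equation}
A vertex $v\neq\rho$ with $k$ children in $T'$ has $\deg_{T'}v=k+1$, so it meets the hypothesis on $\fb$ in Theorem~\ref{thm:contraction}. By Observation~\ref{obs:basic} and induction from the leaves, its marginal $\xb_v$ in its own subtree lies in $\Pc$.

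The root may have one child too many for Theorem~\ref{thm:contraction}. The next lemma handles this at the cost of a constant.

\begin{lemma}\label{lem:root}
Suppose that $\rho$ has $m\geq 1$ children in $T'$. Let $\pib$ be the output of BP at $\rho$ on inputs $\xb_1,\ldots,\xb_m\in\Pc$. Its derivative in the direction of tangent vectors $\dxb_1,\ldots,\dxb_m$ satisfies
\[\|\dot{\pib}\|_1\leq(2+\sqrt2)\max_i\|\dxb_i\|_{\xb_i}.\]
\end{lemma}
\begin{proof}
Let $\xb$ be the output of BP when the last child is omitted. By \eqref{eq:mass}, Observation~\ref{obs:basic} and Theorem~\ref{thm:contraction}, we have $\xb\in\Pc$ and $\|\dxb\|_{\xb}\leq\max_i\|\dxb_i\|_{\xb_i}$. (If $m=1$, then $\dxb=0$.) Now $\pi_c=x_c(1-\beta x_{m,c})/Y$ for a normalizing constant $Y\geq\frac12$. Hence, on the support of $\pib$,
\[\dot\pi_c=\pi_c\Big(a_c-\sum_j\pi_ja_j\Big),\qquad\text{where }a_c:=\frac{\dot x_c}{x_c}-\frac{\beta\dot x_{m,c}}{1-\beta x_{m,c}}.\]
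Since $\beta x_c$ and $\beta x_{m,c}$ are at most $\frac12$, we have $\pi_c\leq 2x_c$ and $\pi_c\beta^2x_{m,c}/(1-\beta x_{m,c})^2\leq 1$. The Cauchy--Schwarz and triangle inequalities give
\[\|\dot{\pib}\|_1\leq\Big(\sum_c\pi_ca_c^2\Big)^{1/2}\leq\Big(2\sum_c\frac{\dot x_c^2}{x_c}\Big)^{1/2}+\Big(\sum_c\frac{\dot x_{m,c}^2}{x_{m,c}}\Big)^{1/2}.\]
By \eqref{eq:fisher}, the right side is at most $2\|\dxb\|_{\xb}+\sqrt2\,\|\dxb_m\|_{\xb_m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lists}]
Let $\Pi$ be the maximum in the statement. If $\dist(\rho,\Delta)\leq 2$, then $\Pi=1$ and there is nothing to prove. Otherwise we may assume that $\rho$ is unpinned and has an unpinned neighbor, since the two marginals coincide in the remaining cases.

Call a vertex of $T'$ a \emph{source} if it has a neighbor in $\Delta$ and none of its proper ancestors does. Discard all proper descendants of the sources. At a source $u$, let $\xb_u,\xb_u'\in\Pc$ be the subtree marginals under $\eta$ and $\eta'$, computed before discarding. For $t\in[0,1]$, put
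\[\xb_u(t):=t\,\xb_u+(1-t)\,\xb_u'.\]
At every other remaining vertex, the weights $\fb_v$ are the same under $\eta$ and $\eta'$. Running BP upwards defines $\xb_v(t)\in\Pc$ at these vertices for $v\neq\rho$, and a vector $\pib(t)$ at the root. We have $\pib(1)=\pib_{\rho,\eta}$ and $\pib(0)=\pib_{\rho,\eta'}$. The supports of all these vectors are constant on $0<t<1$, so their derivatives in $t$ are tangent vectors.

At a source, $x_{u,c}(t)\geq t\,\dot x_{u,c}$ when $\dot x_{u,c}>0$, and $x_{u,c}(t)\geq(1-t)|\dot x_{u,c}|$ when $\dot x_{u,c}<0$. The entries of $\dxb_u$ of either sign have total absolute value at most $1$. So \eqref{eq:fisher} gives
\[\|\dxb_u\|_{\xb_u(t)}^2\leq\frac{10}3\Big(\frac1t+\frac1{1-t}\Big)=\frac{10}{3t(1-t)}.\]
At a remaining leaf that is not a source, the derivative is zero. At an internal vertex $v\neq\rho$, Theorem~\ref{thm:contraction} applies with some $k\leq\deg v-1$, and gives a factor of at most $\frac{\deg v-1}{\deg v-1+s}$. Every source is the vertex $v_{\ell-1}$ of a path $\rho=v_0,\ldots,v_\ell$ ending in $\Delta$. By induction from the leaves, the derivative at each child of $\rho$ therefore has norm at most $\Pi\sqrt{10/(3t(1-t))}$. Lemma~\ref{lem:root} now gives
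\[\|\pib_{\rho,\eta}-\pib_{\rho,\eta'}\|_{\TV}\leq\frac{2+\sqrt2}{2}\sqrt{\frac{10}3}\;\Pi\int_0^1\frac{dt}{\sqrt{t(1-t)}}\leq 10\,\Pi.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), apply Theorem~\ref{thm:lists} with $s=q/\beta-d-1\geq 1$. All degrees are at most $d+1$, so the hypothesis on the lists holds and each factor is at most $d/(d+s)=\lambda$.

For (b) we use the standard example of monochromatic leaves (cf.~\cite{GWY}). Take the $d$-ary tree of height $\ell\geq 1$, and let $\eta$ and $\eta'$ pin all leaves to color $1$ and to color $2$, respectively. Here $\Delta=\Lambda$, so the example applies to both $\WSM$ and $\SSM$. Under $\eta$, the marginal at the root is proportional to $(r_\ell,1,\ldots,1)$, where
\[r_1=w^d,\qquad r_{\ell+1}=F(r_\ell),\qquad F(r):=\Big(\frac{wr+q-1}{r+w+q-2}\Big)^d.\]
The distance between the two root marginals is $|r_\ell-1|/(r_\ell+q-1)$, so part (a) gives $|r_\ell-1|=O(\lambda^\ell)$. Since $F$ is strictly decreasing, $F(1)=1$ and $r_1\neq 1$, no $r_\ell$ equals $1$. As $F'(1)=-\lambda$, we get
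\[\frac{|r_{\ell+1}-1|}{|r_\ell-1|}=\lambda\big(1+O(\lambda^\ell)\big).\]
The error terms are summable. Hence the positive sequence $\lambda^{-\ell}|r_\ell-1|$ has a positive limit, and (b) follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:girth}}\label{sec:girth}

We follow the passage from trees to graphs of large girth in~\cite{CLMM}, including the device of pinning the least influenced vertex first; see also~\cite{CFGZZ}. We add exponential weights in order to keep track of the rate. Constants $C_1,C_2$ below depend only on $q,d,w$.

We use two standard facts about graphs of maximum degree at most $d+1$. First, every pinning is extendible if $w>0$. If $w=0$, then $q\geq d+2$, and every proper pinning extends greedily. Second, there is $p_0=p_0(q,d,w)>0$ such that every nonzero conditional probability of a color at a vertex is at least $p_0$. For $w>0$ take $p_0=w^{d+1}/q$. For $w=0$ take $p_0=q^{-d-2}$; this follows by conditioning on everything outside the closed neighborhood of the vertex and extending greedily.

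Let $S_R(v)$ be the set of vertices at distance $R$ from $v$, so that $|S_R(v)|\leq(d+1)^R$. For an extendible pinning $\tau$, an unpinned vertex $v$ and any vertex $u$, let
\[\Inf_\tau(v,u):=\max_{a,a'}\|\pib_{u,(\tau,\,v=a)}-\pib_{u,(\tau,\,v=a')}\|_{\TV},\]
where $a,a'$ range over the colors that $v$ can take given $\tau$.

\begin{lemma}\label{lem:influence}
There is $C_1$ with the following property. For every $R\geq 2$ there is $g_0=g_0(q,d,w,R)$ such that, on every finite graph of maximum degree at most $d+1$ and girth at least $g_0$,
\[\sum_{u\in S_R(v)}\Inf_\tau(v,u)\leq C_1\lambda^R\]
for all extendible pinnings $\tau$ and unpinned vertices $v$.
\end{lemma}
\begin{proof}
First suppose that the graph is a tree. Use the notation of Section~\ref{sec:trees} with $\rho=v$, $\eta=\tau$ and $s=q/\beta-d-1$. Only the vertices $u\in S_R(v)$ that lie in $T'$ contribute, and we sum over those. All probabilities are conditioned on $\tau$.

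Fix a color $a$, and let $\epsilon_u(c)$ be the sign of $\Cov(\mathbf 1[\sigma_v=a],\mathbf 1[\sigma_u=c])$. Tilt the measure by the factor $\exp(t\sum_u\epsilon_u(\sigma_u))$. At $t=0$, the derivative of the probability that $\sigma_v=a$ is
\[A_a:=\sum_u\sum_c\big|\Cov(\mathbf 1[\sigma_v=a],\mathbf 1[\sigma_u=c])\big|.\]
The derivative of the subtree marginal at $u$ satisfies $\sum_c\dot x_{u,c}^2/x_{u,c}=\mathrm{Var}_{\xb_u}(\epsilon_u)\leq 1$. By \eqref{eq:fisher}, Theorem~\ref{thm:contraction} and Lemma~\ref{lem:root}, we get $A_a\leq(2+\sqrt2)\sqrt{10/3}\,\lambda^{R-1}\leq 7\lambda^{R-1}$. Therefore
\[\sum_u\Inf_\tau(v,u)\leq\sum_u\sum_a\|\pib_{u,(\tau,\,v=a)}-\pib_{u,\tau}\|_{\TV}\leq\sum_a\frac{A_a}{2p_0}\leq C_2\lambda^R,\]
where $a$ ranges over the possible colors of $v$.

Now let the graph have girth at least $g_0:=2K+2$, where $K>R$. The ball of radius $K$ around $v$ induces a tree. Fix an extendible pinning $\tau_0$ that extends $\tau$ to $S_K(v)$. The vector $\pib_{u,(\tau,\,v=a)}$ is an average of vectors $\pib_{u,(\tau_1,\,v=a)}$ over such extensions $\tau_1$. By Theorem~\ref{thm:main}(a) applied to the ball, each of these is within $10\lambda^{K-R-2}$ of $\pib_{u,(\tau_0,\,v=a)}$. Hence
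\[\Inf_\tau(v,u)\leq\Inf_{\tau_0}(v,u)+20\lambda^{K-R-2}.\]
The bound for trees applies to $\tau_0$. Choosing $K$ with $20(d+1)^R\lambda^{K-R-2}\leq\lambda^R$ proves the lemma with $C_1=C_2+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
We may assume that $\lambda+\varepsilon<1$. Put $\vartheta:=1/(\lambda+\varepsilon/2)>1$. Since $\lambda\vartheta<1$, we can choose $R\geq 2$ with
\begin{equation}\label{eq:R}
C_1(\lambda\vartheta)^R\big(1+R\log(d+1)\big)\leq\tfrac12.
\end{equation}
Let $G$ be a graph to which Lemma~\ref{lem:influence} applies with this $R$. Let $J$ be the maximum of
\[\sum_{y\in V}\vartheta^{\dist(v,y)}\,\|\pib_{y,(\tau,\,v=a)}-\pib_{y,(\tau,\,v=a')}\|_{\TV}\]
over extendible pinnings $\tau$, unpinned vertices $v$, and possible colors $a,a'$ of $v$. It is finite because $G$ is finite. Let $J_m$ be the same maximum when at most $m$ vertices of $S_R(v)$ are unpinned. By the Markov property, $J_0\leq\vartheta^R(d+2)^R$.

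Suppose that exactly $m\geq 1$ vertices of $S_R(v)$ are unpinned. By Lemma~\ref{lem:influence}, one of them, say $u$, has $\Inf_\tau(v,u)\leq C_1\lambda^R/m$. Let $(c,c')$ be an optimal coupling of the color of $u$ under $(\tau,v=a)$ and under $(\tau,v=a')$. Then $\pib_{y,(\tau,\,v=a)}-\pib_{y,(\tau,\,v=a')}$ is the expectation of
\[\big(\pib_{y,(\tau,\,v=a,\,u=c)}-\pib_{y,(\tau,\,v=a',\,u=c)}\big)+\big(\pib_{y,(\tau,\,v=a',\,u=c)}-\pib_{y,(\tau,\,v=a',\,u=c')}\big).\]
All these pinnings are extendible, because $u$ and $v$ are not adjacent. The first difference contributes at most $J_{m-1}$ to the weighted sum over $y$. The second vanishes unless $c\neq c'$, and then it contributes at most $\vartheta^RJ$, since $\dist(v,y)\leq R+\dist(u,y)$. Thus
\[J_m\leq J_{m-1}+C_1(\lambda\vartheta)^RJ/m.\]
Summing over $m\leq(d+1)^R$ and using \eqref{eq:R} gives $J\leq J_0+J/2$. So $J\leq 2\vartheta^R(d+2)^R$, a bound that does not depend on $G$.

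Finally, let $\eta,\eta'$ be extendible pinnings of a common set, and let $\ell=\dist(v,\Delta)$. We may assume that $v$ is unpinned. Let $\tau$ be the common restriction of $\eta$ and $\eta'$ to the vertices at distance less than $\ell$ from $v$. By the Markov property, both $\pib_{v,\eta}$ and $\pib_{v,\eta'}$ are averages of vectors $\pib_{v,(\tau,\chi)}$, where $\chi$ colors $S_\ell(v)$ and $(\tau,\chi)$ is extendible. It suffices to compare each such vector with $\pib_{v,\tau}$.

Pin the vertices of $S_\ell(v)$ according to $\chi$, one at a time. Suppose that the current pinning is $\tau'$ and that $m$ vertices remain. By the definition of $J$, one of them, say $u$, has $\Inf_{\tau'}(v,u)\leq q^2J\vartheta^{-\ell}/m$. We pin it next. By Bayes' rule, this moves the marginal of $v$ by at most $\Inf_{\tau'}(v,u)/p_0$. Summing over $m\leq(d+1)^\ell$, we obtain
\[\|\pib_{v,\eta}-\pib_{v,\eta'}\|_{\TV}\leq\frac{2q^2J}{p_0}\big(1+\ell\log(d+1)\big)(\lambda+\varepsilon/2)^\ell\leq C(\lambda+\varepsilon)^\ell\]
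for a suitable $C=C(q,d,w,\varepsilon)\geq 1$.
\end{proof}

\end{document}
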